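# How early must a spike control act? A log log law for the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximate controls of minimal total variation for the Dirichlet heat equation, acting in a region $\omega$ during a time interval $[T_0,T_1]$. For a class of bounded domains $\Omega$ that includes the $C^1$ and the convex ones, we prove that these controls vanish before $T_1-\Theta$. The optimal lead time $\Theta$ is finite and does not depend on the target, the tolerance or the horizon. It is zero exactly when $\omega$ is dense. If $\omega$ is a disc of radius $r\to0$ in a planar domain, then $\Theta=O(\log\log(1/r))$. For almost every rectangle and almost every center, $\Theta\sim\frac{|\Omega|}{2\pi}\log\log(1/r)$. For a square and almost every center, the order is $\sqrt{\log\log(1/r)}$. For almost every box in dimension $n\ge3$ and almost every center, $\Theta=(\log(1/r))^{1-2/n+o(1)}$.

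*Keywords:* Heat equation, approximate controllability, spike controls, small actuators, exponential sums

## 1. Introduction

This paper is concerned with the instants at which a control of minimal measure norm acts. The state equation is

$$
\begin{cases} y'-\Delta y=u & \text{in } \Omega\times(0,T),\\ y=0 & \text{on } \partial\Omega\times(0,T),\\ y(0)=0 & \text{in }\Omega,\end{cases}\tag{1}
$$

where $\Omega\subset\mathbb R^n$ is a bounded domain. Take a nonempty open set $\omega\subset\Omega$, times $0<T_0<T_1<T$, a target $y_d\in L^2(\Omega)$ and a tolerance $0<\varepsilon<\|y_d\|_{L^2(\Omega)}$. Casas and Zuazua [1] introduced the problem

$$
(\mathrm P)\qquad \min\big\{\|u\|_{M(Q_0)}:\ \|y_u(T)-y_d\|_{L^2(\Omega)}\le\varepsilon\big\},
$$

where $M(Q_0)$ is the space of real regular Borel measures in $Q_0=(\Omega\cap\bar\omega)\times[T_0,T_1]$. A main conclusion of [1] is that, when the control can be placed anywhere in $\Omega$, the optimal measure has the form $\bar u_\Omega\otimes\delta_{T_1}$. It waits until the last admissible instant. Measures acting at one prescribed instant were subsequently analyzed in [2,3], and tracking problems with space-time measures in [4].

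A localized actuator has a reason not to wait, since heat needs time to reach the rest of $\Omega$. On the other hand, the effect of an early action is dissipated. We ask how early an optimal control may have to start.

We show that there is a finite *lead time* $\Theta(\omega)$ such that no solution of (P) acts before $T_1-\Theta(\omega)$, however rough the target and however small $\varepsilon$. It vanishes only when $\omega$ is dense in $\Omega$. Our main result is its behavior for a small actuator $B_r(x_0)$. For almost every rectangle and almost every $x_0$,

$$
\Theta(B_r(x_0))\sim\frac{|\Omega|}{2\pi}\,\log\log\frac1r\qquad\text{as } r\to0. \tag{2}
$$

In the square $(0,\pi)^2$ the right-hand side has to be replaced by $4\kappa\sqrt{\log\log(1/r)}$, where $\kappa=0.7642\ldots$ is the Landau–Ramanujan constant. In both cases the lead time is asymptotically attained by one fixed target, the first eigenfunction, when $\varepsilon$ is small enough. For almost every box in dimension $n\ge3$ and almost every $x_0$ we obtain $(\log(1/r))^{1-2/n+o(1)}$. The exceptional sets are described by explicit Diophantine conditions.

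For the general planar domains specified below, we prove that twice the right-hand side of (2) is an asymptotic upper bound. On an interval the lead time is bounded uniformly in $\omega$.

The reason for (2) is the following. Each distinct eigenvalue $\mu$ allows the adjoint state to postpone its maximum at $x_0$ by about $2/\mu$. The effect persists on $B_r(x_0)$ for roughly the first $\log(1/r)$ eigenvalues, and Weyl's law gives the sum. The main difficulty is to prove that the remaining modes add no significant delay. For this we establish a spectral inequality that uses space and time together.

It is known that $L^1$-type penalties switch optimal controls off after a finite time in problems with a long horizon; see [5,6]. That time depends on the data of the problem. We have not found in the literature a study of a threshold that is uniform in the data.

Shrinking actuators were considered in one dimension by Letrouit [7]. In any dimension, Laurent and Léautaud [8] proved a spectral inequality for small balls. It leads to the observability constant $\exp(C\log^2(1/r))$, and the square of the logarithm cannot be improved at the center of a disc. For the rectangles and centers above, our inequality gives instead

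$$
\|e^{s\Delta}f\|_{L^2(\Omega)}\le \exp\big((\log(1/r))^{1+\delta}\big)\sup_{0\le t\le s}\|e^{t\Delta}f\|_{L^\infty(B_r(x_0))} \tag{3}
$$

for any fixed $s,\delta>0$ and all small $r$. The role of $\sum1/\mu$ in parabolic control goes back to the moment method of Fattorini and Russell [9].

Throughout, $\Omega$ is connected, Lipschitz and locally star-shaped in the sense of [10]. This covers $C^1$ domains and convex domains. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the product of $L^2(\Omega)$. The *distinct* Dirichlet eigenvalues of $-\Delta$ are $\mu_1<\mu_2<\cdots$, and $e_1>0$ is the normalized first eigenfunction. The space $E_\lambda$ is spanned by the eigenfunctions with eigenvalue at most $\lambda$, and $\Pi_\lambda$ is the orthogonal projection onto it. We also set

$$
E=\bigcup_\lambda E_\lambda,\qquad \sigma(\lambda)=\sum_{\mu_j\le\lambda}\frac1{\mu_j},\qquad \tau=T-T_1,\qquad \ell=\log\frac1r .
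$$

Local star-shapedness is used only through the Lebeau–Robbiano inequality [11], in the form of [10, Theorem 3]: if $0<\rho\le1$ and $B_{4\rho}(x_0)\subset\Omega$, there is $C=C(\Omega,\rho)$ such that

$$
\|f\|\le Ce^{C\sqrt\lambda}\|f\|_{L^2(B_\rho(x_0))}\qquad\forall \lambda>0,\ \forall f\in E_\lambda. \tag{4}
$$

In Section 2 we define the lead time and relate it to the adjoint equation. Section 3 contains two inequalities for exponential sums. General domains are treated in Section 4, and rectangles and boxes in Section 5.

## 2. The lead time of problem (P)

We first recall some standard facts. The Dirichlet semigroup $e^{s\Delta}$ is strongly continuous and contractive in $C_0(\Omega)$, and $E$ is dense in this space. For $s>0$, the operator $e^{s\Delta}$ is injective and maps $L^2(\Omega)$ to functions of $C_0(\Omega)$ that are analytic in $\Omega$. Comparison with the Gaussian kernel gives, for $g\perp E_\lambda$ and $s\ge d>0$,

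$$
\|e^{s\Delta}g\|\le e^{-\lambda d}\|g\|,\qquad \|e^{s\Delta}g\|_\infty\le d^{-n/4}e^{-\lambda d/2}\|g\|. \tag{5}
$$

The final state of (1) is characterized by

$$
(y_u(T),g)=\int_{Q_0}\big(e^{(T_1-t)\Delta}f\big)(x)\,du(x,t),\qquad f=e^{\tau\Delta}g,\quad g\in L^2(\Omega). \tag{6}
$$

Problem (P) has a solution, by approximate controllability and weak* compactness; see [1]. We will not need uniqueness.

**Definition 1.** The lead time $\Theta(\omega)\in[0,\infty]$ is the supremum of $T_1-t$ over all data $T_0,T_1,T,y_d,\varepsilon$, all solutions $\bar u$ of (P), and all $(x,t)\in\operatorname{supp}\bar u$.

For $f\in C_0(\Omega)$ we put

$$
m_f(s)=\sup_{x\in\omega}|e^{s\Delta}f(x)|,\qquad m_f^*(s)=\max_{0\le t\le s}m_f(t).
$$

By analyticity, $m_f(s)>0$ whenever $f\neq0$ and $s>0$.

**Lemma 1.** *Let $\theta\ge0$.*

(a) *If $\bar u$ solves (P), there is $f\in C_0(\Omega)\setminus\{0\}$ such that $|e^{(T_1-t)\Delta}f(x)|=m_f^*(T_1-T_0)$ for all $(x,t)\in\operatorname{supp}\bar u$.*

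(b) *If $m_f(s)\le\frac34m_f^*(\theta)$ for all $s\ge\theta$ and $f\in E$, then $\Theta(\omega)\le\theta$.*

(c) *If $\sup_{s}m_f(s)>m_f^*(\theta)$ for some $f\in C_0(\Omega)$, then $\Theta(\omega)>\theta$.*

*Proof.* (a) This is the usual optimality condition. Let $R=\|\bar u\|_{M(Q_0)}>0$. The convex set $\{y_u(T):\|u\|_{M(Q_0)}\le R\}$ does not meet the open ball of center $y_d$ and radius $\varepsilon$. Otherwise a multiple $cu$ with $0<c<1$ would be admissible and cheaper than $\bar u$.

Separating the two sets, we find $g\ne0$ with $(y_u(T),g)\le(y_{\bar u}(T),g)$ whenever $\|u\|_{M(Q_0)}\le R$. By (6),

$$
R\,m_f^*(T_1-T_0)\le\int_{Q_0}e^{(T_1-t)\Delta}f\,d\bar u ,
$$

and (a) follows.

(b) By density the hypothesis holds for all $f\in C_0(\Omega)$. It then contradicts (a) at any point of the support with $T_1-t>\theta$.

(c) By density we may take $f\in E$, so that $g=e^{-\tau\Delta}f$ is defined. By (6), every admissible control $u$ supported in $\{t\ge T_1-\theta\}$ satisfies

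$$
|(y_d,g)|-\varepsilon\|g\|\le m_f^*(\theta)\,\|u\|_{M(Q_0)}. \tag{7}
$$

Choose $x_1\in\omega$ and $s_1$ with $|e^{s_1\Delta}f(x_1)|>m_f^*(\theta)$. Take $T_1-T_0\ge s_1$, and let $y_d$ be the final state produced by $\delta_{(x_1,T_1-s_1)}$. The optimal value of (P) is then at most $1$. Since $(y_d,g)=e^{s_1\Delta}f(x_1)$, inequality (7) forces $\|u\|_{M(Q_0)}>1$ for small $\varepsilon$. Hence every solution has some mass before $T_1-\theta$. $\square$

**Theorem 1.** *Let $\bar u$ solve (P). If $(x,t)\in\operatorname{supp}\bar u$ and $t<T_1$, then $x\in\partial\omega$. Moreover, $\Theta(\omega)=0$ if and only if $\omega$ is dense in $\Omega$.*

*Proof.* Suppose that $t<T_1$ and that $x$ is an interior point of $\Omega\cap\bar\omega$. By Lemma 1(a) and the strong maximum principle, $e^{(T_1-t)\Delta}f$ is a nonzero constant near $x$. By analyticity it is constant in $\Omega$, which contradicts the boundary condition. This proves the first assertion. It also proves that $\Theta(\omega)=0$ when $\omega$ is dense.

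If $\omega$ is not dense, take a continuous $f\ge0$, $f\ne0$, with compact support in $\Omega\setminus\bar\omega$. Then $m_f(0)=0<m_f(1)$, and Lemma 1(c) applies with $\theta=0$. $\square$

## 3. Two inequalities for exponential sums

In this section $0<\mu_1<\mu_2<\cdots$ is any sequence tending to infinity, and $\sigma_k=\sum_{j\le k}1/\mu_j$. We consider the sums

$$
h(s)=\sum_{j=1}^kc_je^{-\mu_js},\qquad c_j\in\mathbb C.
$$

Comparisons between their norms on infinite and finite ranges are classical [12,13]. So is the use of contour integrals of Blaschke products in this context [14]. We need the asymptotically exact length of the finite range, which is $2\sigma_k$.

**Lemma 2.** *For every $\eta\in(0,1)$ there are $b,C_0>0$, depending only on $\eta$, such that, with $\theta=(2+\eta)\sigma_k+C_0/\mu_1$,*

$$
|h(s)|\le\tfrac14\,e^{-b\mu_1(s-\theta)}\max_{[0,\theta]}|h|\qquad\forall s\ge\theta, \tag{8}
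$$

$$
|c_1|\le\sqrt{8\mu_1\theta}\ \prod_{j=2}^k\frac{\mu_j+\mu_1}{\mu_j-\mu_1}\ \max_{[0,\theta]}|h|. \tag{9}
$$

*Proof.* By scaling we assume $\mu_1=1$. Let $\|h\|_2$ be the norm of $h$ in $L^2(0,\infty)$, and set

$$
H(z)=\sum_{j\le k}\frac{c_j}{z+\mu_j},\qquad B(z)=\prod_{j\le k}\frac{\mu_j-z}{\mu_j+z}.
$$

The rational function $H/B$ has no poles in $\operatorname{Re}z\le0$ and vanishes at infinity. Also, $|B|=1$ on the imaginary axis. Cauchy's formula and Plancherel's theorem therefore give

$$
|(H/B)(z)|\le(2x)^{-1/2}\|h\|_2\qquad\text{if }\operatorname{Re}z=-x<0. \tag{10}
$$

Fix $b\in(0,1)$ such that $2(1+b^2)/(1-b)^2\le2+\eta/2$, and put $\sigma'=(2+\eta/2)\sigma_k$. Let $\mathcal C$ be the contour $z=-x\pm i(x-b)/b$, $x\ge b$. On $\mathcal C$ we have $|z+\mu_j|\ge\mu_j(1-b)/\sqrt{1+b^2}$, so that

$$
|B(z)|^2=\prod_{j\le k}\Big(1+\frac{4\mu_jx}{|z+\mu_j|^2}\Big)\le e^{2x\sigma'}.
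$$

For $s>0$ we have $h(s)=\frac1{2\pi i}\int_{\mathcal C}H(z)e^{zs}dz$. Using (10), we obtain

$$
|h(s)|\le C\|h\|_2\,e^{-b(s-\sigma')}\qquad\forall s\ge\sigma'+1, \tag{11}
$$

with $C=C(\eta)$.

Now $\theta-\sigma'\ge\max\{C_0,\eta\theta/6\}$. If $C_0$ is large, (11) gives $\|h\|_{L^2(\theta,\infty)}\le\frac12\|h\|_2$, and hence $\|h\|_2\le2\sqrt\theta\max_{[0,\theta]}|h|$. Enlarging $C_0$, we also have $2C\sqrt\theta\,e^{-b(\theta-\sigma')}\le\frac14$. Then (11) implies (8). Finally, $c_1$ is the product of $(H/B)(-1)$ and the residue of $B$ at $-1$, so (9) follows from (10). $\square$

**Lemma 3.** *Let $\eta\in(0,1)$ and $a>0$. For every $k\ge2$ there is a real sum $h_k(s)=\sum_{j\le k}c_je^{-\mu_js}$ such that, with $C$ independent of $k$,*

$$
|h_k(s)|\le Ce^{a(s-(2-\eta)\sigma_k)}\quad\forall s\ge0,\qquad \sup_{s\ge0}|h_k(s)|\ge\frac1{C\sigma_k}. \tag{12}
$$

*Moreover, with $d_k=\min_{j<k}(\mu_{j+1}-\mu_j)$,*

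$$
c_1\ge\mu_1,\qquad |c_j|\le2\mu_k(2\mu_k/d_k)^{k-1}. \tag{13}
$$

*Proof.* Fix an integer $N\ge3$ with $2(N-1)/(N+3)\ge2-\eta$, and let $J=\{1,2\}\cup\{N,2N,3N,\dots\}$. Define

$$
F_j(z)=\frac{\mu_j}{\mu_j+z}\ \ (j\in J),\qquad F_j(z)=\frac{\mu_j-z}{\mu_j+z}\ \ (j\notin J).
$$

Let $h_k$ be the inverse Laplace transform of $H=\prod_{j\le k}F_j$. The $c_j$ are the residues of $H$, which gives (13). Since $\int_0^\infty h_k=H(0)=1$ and $1/\mu_1\le\sigma_k$, estimate (8) yields $1\le C\sigma_k\sup|h_k|$.

Take $z=a+iy$, so that $|F_j(z)|\le1$ for every $j$. Consider a nonempty block of indices $I_p=\{j\le k:pN\le j<(p+1)N\}$, where $p$ is larger than a constant independent of $k$ and $y$. There are two cases.

- If $|y|\le\mu_{pN}/N$, then $|\mu_j+z|^2\le(1+3/N)\mu_j^2$ for $j\in I_p$. Hence, for $j\in I_p\setminus J$,
$$
|F_j(z)|^2=1-\frac{4a\mu_j}{|\mu_j+z|^2}\le\exp\Big(-\frac{4a}{(1+3/N)\mu_j}\Big).
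$$
- If $|y|>\mu_{pN}/N$, then $|F_{pN}(z)|\le(1+N^{-2})^{-1/2}\le\exp(-2aN/\mu_{pN})$.

In both cases

$$
\prod_{j\in I_p}|F_j(z)|\le\exp\Big(-\frac{2a}{1+3/N}\sum_{j\in I_p\setminus J}\frac1{\mu_j}\Big).
$$

By monotonicity, $\sum_{pN\le k}1/\mu_{pN}\le\sigma_k/N$. We multiply over the blocks, keep the factor $F_1F_2$, and absorb the finitely many other indices in the constant. The result is

$$
|H(a+iy)|\le C(1+y^2)^{-1}e^{-a(2-\eta)\sigma_k}.
$$

Laplace inversion on the line $\operatorname{Re}z=a$ completes the proof. $\square$

## 4. Analysis in general domains

We begin with the dependence of (4) on the radius. For smooth domains this is contained in [8, Theorem 1.15]. We include a proof for our class of domains.

**Lemma 4.** *Given $x_0\in\Omega$, there are $C\ge1$ and $r_0>0$ such that*

$$
\|f\|\le e^{C\ell\sqrt\lambda}\sup_{B_r(x_0)}|f|\qquad\forall r<r_0,\ \forall\lambda\ge1,\ \forall f\in E_\lambda. \tag{14}
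$$

*Proof.* All the balls are centered at $x_0$. The function $\cosh(t\sqrt{-\Delta})f$ is harmonic in $\Omega\times\mathbb R$. Interior estimates give $|\partial^\beta f|\le C^{|\beta|+1}|\beta|!\,e^{C\sqrt\lambda}\|f\|$ near $x_0$. Thus, for a fixed small $\rho$, the Taylor polynomial $P$ of degree $q$ of $f$ at $x_0$ satisfies

$$
|f(x)-P(x)|\le Ce^{C\sqrt\lambda}\Big(\frac{|x-x_0|}{4\rho}\Big)^q\|f\|\qquad\text{in }B_\rho .
$$

Chebyshev's inequality on the lines through $x_0$ gives $\sup_{B_\rho}|P|\le(2\rho/r)^q\sup_{B_r}|P|$ for $r<\rho$. Consequently,

$$
\sup_{B_\rho}|f|\le(2\rho/r)^q\sup_{B_r}|f|+Ce^{C\sqrt\lambda}2^{-q}\|f\|.
$$

We insert this in (4) and take $q=\lceil C'\sqrt\lambda\rceil$, with $C'$ large enough to absorb the last term. $\square$

The next lemma turns a spectral inequality into a bound for the lead time. Its first step is the Lebeau–Robbiano iteration, in the telescoping form of Miller [15].

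**Lemma 5.** *Let $x_0\in\omega$, $\gamma,\eta\in(0,1)$, $\Lambda\ge\max\{e,\mu_1\}$ and $A\ge\log\Lambda$. Assume that*

$$
\|f\|\le\exp\big(A(\lambda/\Lambda)^\gamma\big)\,m_f^*(1/\lambda)\qquad\forall\lambda\ge\Lambda,\ \forall f\in E_\lambda. \tag{15}
$$

*Then there are constants $C_1(n,\gamma)$, $C_2(\Omega,\gamma,\eta)$ and $C_3(\Omega,x_0)$ such that, for all $f\in E$,*

$$
\|e^{s\Delta}f\|\le C_1e^{2A}m_f^*(s)\qquad\forall s\ge C_1A/\Lambda, \tag{16}
$$

$$
\Theta(\omega)\le\theta:=(2+\eta)\sigma(\Lambda)+C_2(1+A/\Lambda), \tag{17}
$$

$$
|(f,e_1)|\le C_3e^{C_3\theta}m_f^*(\theta). \tag{18}
$$

*Proof.* Write $\psi(s)=e^{s\Delta}f$. For $i\ge0$ and a constant $\beta\ge1$, set

$$
\nu_i=2^i\Lambda,\qquad A_i=2^{i\gamma}A,\qquad s_i=\sum_{j\ge i}\frac{\beta A_j}{\nu_j},\qquad Y_i=\|\psi(s_i)\|.
$$

We have $\log\nu_i\le C(\gamma)A_i$. By (5) with $d=s_i-s_{i+1}$, we can choose $\beta=\beta(n,\gamma)$ so that, for $s\ge s_i$, both the $L^2$ norm and the maximum norm of $(I-\Pi_{\nu_i})\psi(s)$ are at most $e^{-4A_i}Y_{i+1}$.

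Let $m=m_f^*(s_0+1/\Lambda)$. Applying (15) to $\Pi_{\nu_i}\psi(s_i)$, we get

$$
Y_i\le e^{A_i}\big(m+e^{-4A_i}Y_{i+1}\big)+e^{-4A_i}Y_{i+1}\le e^{A_i}m+e^{-2A_i}Y_{i+1}.
$$

Since $A_{i+1}\le2A_i$, it follows that

$$
e^{-2A_i}Y_i-e^{-2A_{i+1}}Y_{i+1}\le e^{-A_i}m .
$$

The $Y_i$ are bounded, so summation gives $Y_0\le Ce^{2A}m$. As $s_0+1/\Lambda\le CA/\Lambda$, this proves (16).

By (16) and (5), there is $s_*=C(n,\gamma)(1+A/\Lambda)$ such that

$$
\|(I-\Pi_\Lambda)\psi(s)\|_\infty\le\tfrac14m_f^*(s_*)\qquad\forall s\ge s_*.
$$

Choose $C_2$ so that $\theta\ge s_*+(2+\eta)\sigma(\Lambda)+C_0/\mu_1$. For $x\in\omega$, the function $h(s)=(\Pi_\Lambda\psi(s_*+s))(x)$ is an exponential sum with exponents $\mu_j\le\Lambda$. It is bounded by $\frac54m_f^*(\theta)$ on $[0,\theta-s_*]$. Thus (8) gives

$$
m_f(s)\le\Big(\frac5{16}+\frac14\Big)m_f^*(\theta)\qquad\forall s\ge\theta,
$$

and (17) follows from Lemma 1(b).

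For $x=x_0$, the first coefficient of $h$ is $e^{-\mu_1s_*}(f,e_1)e_1(x_0)$. The product in (9) is at most $e^{C\sigma(\Lambda)}$, with $C=C(\Omega)$. This proves (18). $\square$

**Theorem 2.** *For every nonempty open set $\omega\subset\Omega$, the lead time is finite. The solutions of (P) do not depend on $T_0$ as long as $T_1-T_0\ge\Theta(\omega)$. If $x_0\in\Omega$ is fixed and $\omega\supset B_r(x_0)$, then, as $r\to0$,*

$$
\Theta(\omega)\le\Big(\frac{|\Omega|}{\pi}+o(1)\Big)\log\ell\quad(n=2),\qquad\qquad \Theta(\omega)\le C\ell^{\frac{n-2}{n-1}}\quad(n\ge3).
$$

*Proof.* By Lemma 4, condition (15) holds with $\gamma=1/2$ and $A=C\ell\sqrt\Lambda$. Hence

$$
\Theta(\omega)\le(2+\eta)\sigma(\Lambda)+C(1+\ell/\sqrt\Lambda)<\infty .
$$

If $n=2$, Weyl's law gives $\sigma(\Lambda)\le(\frac{|\Omega|}{4\pi}+o(1))\log\Lambda$. We take $\Lambda=\ell^2$ and use that $\eta$ is arbitrary. If $n\ge3$, it gives $\sigma(\Lambda)\le C\Lambda^{n/2-1}$, and we take $\Lambda=\ell^{2/(n-1)}$.

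Finally, let $T_0'<T_0\le T_1-\Theta(\omega)$. The solutions for $T_0'$ are admissible for $T_0$. The two problems therefore have the same value and the same solutions. $\square$

We now determine when the lead time stays bounded as the actuator shrinks.

**Theorem 3.** *If $\sum_j1/\mu_j<\infty$, then $\Theta(\omega)\le C\sum_j1/\mu_j$ for every $\omega$, with an absolute constant $C$. If the series diverges, then $\Theta(B_r(x_0))\to\infty$ as $r\to0$, for almost every $x_0\in\Omega$.*

The first case includes intervals. By Weyl's law, the second includes all domains of dimension $n\ge2$ with simple spectrum.

*Proof.* The first assertion follows from (8), applied to $s\mapsto e^{s\Delta}f(x)$ for $f\in E$ and $x\in\omega$, and from Lemma 1(b).

For almost every $x_0$, each $\mu_j$ has an eigenfunction $\phi_j$ with $\phi_j(x_0)=1$. With the coefficients of Lemma 3, define

$$
f_k=\sum_{j\le k}c_j\phi_j,\qquad G_k=\sum_{j\le k}|c_j|\sup_{B_{r_0}(x_0)}|\nabla\phi_j|,
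$$

where $\bar B_{r_0}(x_0)\subset\Omega$. Then $e^{s\Delta}f_k(x_0)=h_k(s)$. For $\omega=B_r(x_0)$ with $r<r_0$, we deduce from (12) that

$$
m_{f_k}^*\big((2-2\eta)\sigma_k\big)\le Ce^{-a\eta\sigma_k}+rG_k,\qquad \sup_sm_{f_k}(s)\ge\frac1{C\sigma_k}. \tag{19}
$$

Suppose that $\sigma_k\to\infty$. For each large $k$ and all sufficiently small $r$, Lemma 1(c) gives $\Theta(B_r(x_0))>(2-2\eta)\sigma_k$. $\square$

**Remark 1.** Exceptional centers exist. Let $\Omega$ be the unit disc and $\omega=B_r(0)$, and write $e^{s\Delta}f=\sum_{p\in\mathbb Z}\psi_p(\varrho,s)e^{ip\vartheta}$ in polar coordinates. The exponents of $\psi_p(\varrho,\cdot)$ are the squares of the positive zeros of the Bessel function $J_{|p|}$. By Rayleigh's formula their reciprocals add up to $1/(4|p|+4)$. In particular, the first exponent is at least $4|p|+4$. Thus (8) gives

$$
|\psi_p(\varrho,s)|\le e^{-4b(|p|+1)(s-C)}m_f^*(C)\qquad\text{for }\varrho<r,\ s\ge C,
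$$

with absolute constants. Summing over $p$ and using Lemma 1(b), we see that $\Theta(B_r(0))$ is bounded independently of $r$.

## 5. Rectangles and boxes

Let $n\ge2$, $\Omega=\prod_{i=1}^n(0,L_i)$ and $\alpha_i=\pi^2/L_i^2$. For $\mathbf k\in\{1,2,\dots\}^n$, let $e_{\mathbf k}$ be the normalized multiple of $\prod_i\sin(\sqrt{\alpha_i}\,k_ix_i)$. Its eigenvalue is $\lambda_{\mathbf k}=\sum_i\alpha_ik_i^2$. We take $\omega=B_r(x_0)$, write $\Theta_r=\Theta(\omega)$, and make the following assumptions.

**(A1)** If $n=2$, the ratio $L_1^2/L_2^2$ is not a Liouville number; it may be rational. If $n\ge3$, for every $\eta>0$ there is $c>0$ such that $|\alpha\cdot v|\ge c|v|^{1-p-\eta}$ for every $p\ge1$ and every $v\in\mathbb Z^n$ with exactly $p$ nonzero entries.

**(A2)** Each number $x_{0,i}/L_i$ is irrational and is not a Liouville number.

By the Borel–Cantelli lemma, these conditions hold for almost all side lengths and almost all $x_0$. They imply that, for large $\lambda$ and $\lambda_{\mathbf k},\lambda_{\mathbf k'}\le\lambda$,

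$$
|e_{\mathbf k}(x_0)|\ge\lambda^{-C},\qquad |\lambda_{\mathbf k}-\lambda_{\mathbf k'}|\ge\lambda^{-C}\ \text{ if }\lambda_{\mathbf k}\ne\lambda_{\mathbf k'}. \tag{20}
$$

The spectrum is simple, except when $n=2$ and $L_1^2/L_2^2\in\mathbb Q$. In that case the eigenvalues are, up to a common factor, values of a primitive positive definite binary quadratic form. By the divisor bound, those below $\lambda$ have multiplicity $O(\lambda^\eta)$ for every $\eta>0$. By the theorem of Bernays [16],

$$
\#\{j:\mu_j\le\lambda\}\sim\kappa\,\lambda/\sqrt{\log\lambda}
$$

for some $\kappa=\kappa(\Omega)>0$. The $O(\sqrt\lambda)$ values of the form with $k_1k_2=0$ do not affect this count. For $(0,\pi)^2$, the number $\kappa$ is the Landau–Ramanujan constant [17].

Together with Weyl's law, this gives $\mu_k=k^{2/n+o(1)}$ in all cases, and

$$
\sigma(\lambda)\sim
\begin{cases}
\frac{|\Omega|}{4\pi}\log\lambda & \text{if } n=2,\ L_1^2/L_2^2\notin\mathbb Q,\\[2pt]
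2\kappa\sqrt{\log\lambda} & \text{if } n=2,\ L_1^2/L_2^2\in\mathbb Q,\\[2pt]
c(\Omega)\,\lambda^{n/2-1} & \text{if } n\ge3.
\end{cases}\tag{21}
$$

The following inequality improves the dependence of (14) on $r$, at the price of observing during a short time.

**Theorem 4.** *Assume (A1) and (A2), and let $\eta>0$. There are $C,r_0>0$ such that*

$$
\|f\|\le\exp\Big(C\,\ell^{\frac{n-1}{n+1}}\lambda^{\frac n{n+1}+\eta}\Big)\,m_f^*(1/\lambda) \tag{22}
$$

*for all $r<r_0$, $\lambda\ge\ell^{2/n}$ and $f\in E_\lambda$.*

*Proof.* We may assume that $\eta$ is small, and it suffices to prove (22) with a fixed multiple of $\eta$ in place of $\eta$. Taking $r_0$ small makes $\lambda$ large. Put

$$
D_0=\ell^{\frac{n-1}{n+1}}\lambda^{\frac n{n+1}},\qquad D_1=D_0/\ell .
$$

Then $1\le D_1\le D_0\le\lambda^{n/2}$ and $D_0^2D_1^{n-1}=\lambda^n$. If $D_1>\sqrt\lambda$, the result follows from (14). We therefore assume $D_1\le\sqrt\lambda$.

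Let $\mathcal I=\{\mathbf k:\lambda_{\mathbf k}\le\lambda\}$, $f=\sum_{\mathcal I}c_{\mathbf k}e_{\mathbf k}$ and $\psi(x,s)=e^{s\Delta}f(x)$. We will recover each $c_{\mathbf k}$ from finite differences of $\psi$, of order about $D_0$ in time and only about $D_1$ in space.

*Step 1: counting the modes that are hard to separate.* Two different indices $\mathbf k,\mathbf k'\in\mathcal I$ are called neighbors if

$$
|\lambda_{\mathbf k}-\lambda_{\mathbf k'}|\le\lambda/D_0\qquad\text{and}\qquad\alpha_i|k_i^2-k_i'^2|\le\lambda/D_1\quad(1\le i\le n).
$$

Let $\mathcal B$ be the set of indices that have a neighbor. We claim that

$$
\#\mathcal B\le C\lambda^{(n+1)\eta}D_0. \tag{23}
$$

To a pair of neighbors we associate the vector $v=(k_i^2-k_i'^2)_i\ne0$. It satisfies $|v|\le C\lambda/D_1$ and $|\alpha\cdot v|\le\lambda/D_0$. Fix the positions of its nonzero entries, and let $p$ be their number. There are at most

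$$
C\lambda^\eta(\lambda/D_0)(\lambda/D_1)^{p-1}
$$

such vectors. For $n=2$ this is seen by fixing $p-1$ of the entries, because $\lambda/D_0\ge1$. For $n\ge3$, assumption (A1) shows that the numbers $\alpha\cdot v$ are separated from each other, and from $0$, by at least $c(\lambda/D_1)^{1-p-\eta}$. This gives the same bound.

Now fix $v$. If $v_i\neq0$, the factorization $v_i=(k_i-k_i')(k_i+k_i')$ leaves at most $C\lambda^\eta$ choices for $(k_i,k_i')$. If $v_i=0$, there are at most $C\sqrt\lambda\le C\lambda/D_1$ choices. Hence the number of pairs of neighbors is at most

$$
C\lambda^{(n+1)\eta}(\lambda/D_0)(\lambda/D_1)^{n-1}=C\lambda^{(n+1)\eta}D_0 ,
$$

which proves (23).

*Step 2: finite differences.* Let $\rho_0=\lambda^{-n-1}$ and $\rho_1=r\rho_0$, and let $\mathbf u_i$ be the coordinate vectors. Consider the commuting operators

$$
X_0\psi=\frac{\psi(x,s)-\psi(x,s+\rho_0)}{\lambda\rho_0},\qquad
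X_i\psi=\frac{2\psi(x,s)-\psi(x+\rho_1\mathbf u_i,s)-\psi(x-\rho_1\mathbf u_i,s)}{\lambda\rho_1^2}.
$$

They multiply the mode $e^{-\lambda_{\mathbf k}s}e_{\mathbf k}$ by

$$
z_0(\mathbf k)=\frac{1-e^{-\lambda_{\mathbf k}\rho_0}}{\lambda\rho_0},\qquad
z_i(\mathbf k)=\frac{2-2\cos(\rho_1\sqrt{\alpha_i}\,k_i)}{\lambda\rho_1^2}.
$$

As functions of $\lambda_{\mathbf k}/\lambda$ and $\alpha_ik_i^2/\lambda$ respectively, these quantities vanish at $0$ and have derivative between $1/2$ and $1$ on $[0,1]$. In particular, $z(\mathbf k)\in[0,1]^{n+1}$.

For a polynomial $P(z_0,\dots,z_n)$, let $|P|_1$ be the sum of the moduli of its coefficients. This norm is submultiplicative. Let $\deg_0P$ be the degree in $z_0$, and $\deg_1P$ the total degree in $z_1,\dots,z_n$. If both are at most $\lambda^n$, then $P(X)\psi(x_0,0)$ involves only values of $\psi$ in $B_r(x_0)\times[0,1/\lambda]$. Therefore

$$
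\Big|\sum_{\mathcal I}c_{\mathbf k}e_{\mathbf k}(x_0)P(z(\mathbf k))\Big|
\le|P|_1\,(2\lambda^n)^{\deg_0P}\Big(\frac{4\lambda^{2n+1}}{r^2}\Big)^{\deg_1P}m_f^*(1/\lambda). \tag{24}
$$

*Step 3: isolating one mode.* For odd $N$, the function $q_N(t)=\sin(N\arcsin t)/(Nt)$ is a polynomial of degree $N-1$, its numerator being a Chebyshev polynomial up to sign. It satisfies

$$
q_N(0)=1,\qquad |q_N|_1\le3^N,\qquad |q_N(t)|\le\min\{1,1/(N|t|)\}\ \text{ on }[-1,1].
$$

Choose odd integers $N_i\in[4D_i,4D_i+2]$ for $i=0,1$, and an integer $w\le C\log\lambda$ with $2^w\ge2\,\#\mathcal I$. Define

$$
p_{\mathbf k}(z)=\Big[q_{N_0}(z_0-z_0(\mathbf k))\prod_{i=1}^nq_{N_1}(z_i-z_i(\mathbf k))\Big]^w .
$$

Then $p_{\mathbf k}(z(\mathbf k))=1$ and $\log|p_{\mathbf k}|_1\le CD_0\log\lambda$. If $\mathbf k'\ne\mathbf k$ is not a neighbor of $\mathbf k$, one of the factors in the bracket has modulus at most $1/2$ at $z(\mathbf k')$. Thus $|p_{\mathbf k}(z(\mathbf k'))|\le2^{-w}$.

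Fix $\mathbf k^*\in\mathcal I$, and let $\mathcal G=(\mathcal I\setminus\mathcal B)\cup\{\mathbf k^*\}$. No two elements of $\mathcal G$ are neighbors. Hence the matrix $(p_{\mathbf k}(z(\mathbf k')))_{\mathbf k,\mathbf k'\in\mathcal G}$ differs from the identity by a matrix whose absolute row and column sums are at most $1/2$. It follows that there are numbers $b_{\mathbf k}$, with $\sum|b_{\mathbf k}|\le2$, such that $\sum_{\mathcal G}b_{\mathbf k}p_{\mathbf k}$ equals $1$ at $z(\mathbf k^*)$ and vanishes at $z(\mathbf k')$ for every other $\mathbf k'\in\mathcal G$.

We remove the remaining indices one at a time, by setting

$$
P(z)=\Big(\sum_{\mathcal G}b_{\mathbf k}p_{\mathbf k}(z)\Big)\prod_{\mathbf k\in\mathcal B\setminus\{\mathbf k^*\}}\frac{z_{i(\mathbf k)}-z_{i(\mathbf k)}(\mathbf k)}{z_{i(\mathbf k)}(\mathbf k^*)-z_{i(\mathbf k)}(\mathbf k)}.
$$

Here $i(\mathbf k)=0$ if $\lambda_{\mathbf k}\ne\lambda_{\mathbf k^*}$. Otherwise $i(\mathbf k)$ is any coordinate in which $\mathbf k$ and $\mathbf k^*$ differ; this happens for at most $C\lambda^\eta$ indices. The denominators have modulus at least $\lambda^{-C}$, by (20) in the first case and because $k_i^2$ is an integer in the second.

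By construction, $P(z(\mathbf k))$ is $1$ for $\mathbf k=\mathbf k^*$ and $0$ for every other $\mathbf k\in\mathcal I$. By (23),

$$
\deg_0P+\log|P|_1\le C\lambda^{(n+2)\eta}D_0,\qquad \deg_1P\le C\lambda^\eta D_1 .
$$

For small $\eta$, both degrees are at most $\lambda^n$. Since $\ell D_1=D_0$, inequalities (24) and (20) give

$$
|c_{\mathbf k^*}|\le\exp\big(C\lambda^{(n+3)\eta}D_0\big)\,m_f^*(1/\lambda).
$$

Summing over the $O(\lambda^{n/2})$ indices $\mathbf k^*$ finishes the proof. $\square$

We can now prove the main result.

**Theorem 5.** *Assume (A1) and (A2). As $r\to0$,*

$$
\begin{aligned}
\Theta_r&\sim\frac{|\Omega|}{2\pi}\log\log\frac1r &&\text{if } n=2 \text{ and } L_1^2/L_2^2\notin\mathbb Q,\\
\Theta_r&\sim4\kappa\sqrt{\log\log\frac1r} &&\text{if } n=2 \text{ and } L_1^2/L_2^2\in\mathbb Q,\\
\Theta_r&=\Big(\log\frac1r\Big)^{1-\frac2n+o(1)} &&\text{if } n\ge3.
\end{aligned}
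$$

*Moreover, if $n=2$ and $s,\delta>0$ are fixed, then (3) holds for all sufficiently small $r$ and all $f\in C_0(\Omega)$.*

*Proof.* By (21), the asymptotic formulas follow once we show that, for each small $\delta>0$ and all sufficiently small $r$,

$$
(2-\delta)\,\sigma(\ell^{2/n-\delta})\le\Theta_r\le(2+\delta)\,\sigma(\ell^{2/n+\delta})+C_\delta\,\ell^{1-2/n}. \tag{25}
$$

For the upper bound take $\Lambda=\ell^{2/n+\delta}$. By Theorem 4, condition (15) holds with $\gamma=\frac n{n+1}+\eta$ and $A=C\ell^{\frac{n-1}{n+1}}\Lambda^\gamma$. If $\eta<\delta$ is small enough in terms of $\delta$, then $\gamma<1$ and

$$
A/\Lambda=C\,\ell^{1-\frac2n}\,\ell^{-\frac\delta{n+1}}\Lambda^\eta=o(\ell^{1-2/n}).
$$

The upper bound is now (17). For $n=2$ we have $A/\Lambda\to0$ and $A=o(\ell^{1+\delta})$, so (16) and the density of $E$ give (3).

For the lower bound we use (19) with $\eta=\delta/2$, choosing each $\phi_j$ of the form $e_{\mathbf k}/e_{\mathbf k}(x_0)$. From (13), (20) and $\mu_k=k^{2/n+o(1)}$ we get $G_k\le k^{Ck}$. Take

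$$
k=\lfloor c\,\ell/\log\ell\rfloor,
$$

with $c>0$ so small that $rG_k\le\sqrt r$. Then $\sigma_k\to\infty$ and $\sigma_k\le C\ell$. For small $r$, the first bound in (19) is therefore smaller than the second, and Lemma 1(c) gives $\Theta_r>(2-\delta)\sigma_k$. Finally, $\sigma_k=\sigma(\mu_k)$ and $\mu_k=\ell^{2/n+o(1)}$, which proves (25). $\square$

Definition 1 allows the target to vary with $r$. In rectangles this freedom is not needed.

**Theorem 6.** *Let $n=2$, assume (A1) and (A2), and take $y_d=e_1$. For every $\delta\in(0,1)$ there is $r_0>0$ with the following property. If $r<r_0$, $T_1-T_0\ge2\Theta_r$ and $\varepsilon$ is small enough, depending on $r$, $\delta$ and $\tau$, then the earliest time in the support of every solution of (P) belongs to*

$$
\big[\,T_1-\Theta_r,\ T_1-(1-\delta)\Theta_r\,\big).
$$

*Proof.* The proof of Theorem 5 provides, for small $r$, a number $\theta\le2\Theta_r$ for which (18) holds. Let $g\in E$ and $f=e^{\tau\Delta}g$. Then

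$$
|(g,e_1)|=e^{\mu_1\tau}|(f,e_1)|\le C_3e^{\mu_1\tau}e^{2C_3\Theta_r}m_f^*(T_1-T_0).
$$

By the Hahn–Banach and Riesz theorems and (6), there is a control with final state exactly $e_1$ and norm at most $C_3e^{\mu_1\tau}e^{2C_3\Theta_r}$. This bounds the optimal value of (P) for every $\varepsilon$.

Now take $k$ and $f_k$ as in the proof of Theorem 5, with $\eta=\delta/2$ and $a>8C_3/\delta$. We have $\sigma_k\sim\Theta_r/2$, so $(2-\delta)\sigma_k\ge(1-\delta)\Theta_r$ for small $r$. By (13), $(f_k,e_1)\ge\mu_1/e_1(x_0)$.

Let $u$ be an admissible control supported in $\{t\ge T_1-(1-\delta)\Theta_r\}$. For small $\varepsilon$, inequalities (7) and (19) imply

$$
\|u\|_{M(Q_0)}\ge\frac{\mu_1e^{\mu_1\tau}}{2e_1(x_0)}\Big(Ce^{-a\delta\sigma_k/2}+\sqrt r\Big)^{-1}.
$$

By the choice of $a$, and because $e^{\Theta_r}$ is bounded by a power of $\ell$, this exceeds $C_3e^{\mu_1\tau}e^{2C_3\Theta_r}$ when $r$ is small. Hence $u$ is not optimal. On the other hand, no solution acts before $T_1-\Theta_r$, by Definition 1. $\square$

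**Remark 2.** We have proved lower bounds with a rate only for rectangles and boxes, where (20) is available. For a general planar domain, we do not know whether the constant $|\Omega|/\pi$ in Theorem 2 can be lowered to $|\Omega|/(2\pi)$. By Theorem 5 it cannot be lowered further.
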